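\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\wmu}{\widehat{\mu}}
\newcommand{\wSigma}{\widehat{\Sigma}}
\newcommand{\wM}{\widehat{M}}
\DeclareMathOperator{\Lap}{Lap}

\title{A short proof that Gaussians can be learned\\ privately and in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

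\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ashtiani and Liaw \cite{AL22} that an arbitrary Gaussian in $\bR^d$ can be learned to total variation distance $\alpha$ by a polynomial time, $(\eps,\delta)$-differentially private algorithm. The algorithm uses
$\widetilde O\big(d^2/\alpha^2+d^2\sqrt{\ln(1/\delta)}/\alpha\eps+d\ln(1/\delta)/\eps\big)$
samples, which is the slightly sharper form of their bound due to Brown, Hopkins, and Smith \cite{BHS23}.

The new ingredient is a stable second moment matrix given by an explicit formula. We split the data into blocks and weight each point according to the number of blocks whose ellipsoid misses it. Stability then follows by counting. The mean, the covariance, and the support of the Gaussian are all read from one noisy matrix, with no preconditioning, iterative outlier removal, or subspace learning.
\end{abstract}

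\section{Introduction}

A Gaussian in $\bR^d$ is easy to learn without privacy: the Gaussian fitted to $O(d^2/\alpha^2)$ samples is $\alpha$-close to it in total variation (TV) distance. Under $(\eps,\delta)$-differential privacy (DP) \cite{DMNS06,DKMMN06}, the obstacle is that one point can move the fitted parameters arbitrarily far. If the parameters are unbounded, there is also no region known in advance to which the data can be clipped.

Karwa and Vadhan \cite{KV18} overcame this obstacle in one dimension. In higher dimensions, the efficient algorithms of \cite{KLSU19,BDKU20} need prior bounds on the parameters, while the learner of Aden-Ali, Ashtiani, and Kamath \cite{AAK21} needs none but is not efficient. Ashtiani and Liaw \cite{AL22} matched its sample complexity, up to logarithmic factors, in polynomial time. Their learner is a chain of five private estimators. Brown, Hopkins, and Smith \cite{BHS23} later found a more direct route, based on greedy outlier removal at a sequence of thresholds. Both proofs are much longer than the non-private one, which suggests the following question.

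\begin{quote}
Can an unbounded Gaussian be learned privately, at the same sample cost, from a single weighted sum of the data whose weights are given by a formula?
\end{quote}

\subsection{Main Results}

We show that it can, and so obtain a new proof of the main theorem of \cite{AL22}.

\begin{theorem}[Informal]\label{thm:informal}
Every Gaussian on $\bR^d$, singular or not, can be learned to TV distance $\alpha$ with high probability from
\[
m=\widetilde O\left(\frac{d^2}{\alpha^2}+\frac{d^2\sqrt{\ln(1/\delta)}}{\alpha\eps}+\frac{d\ln(1/\delta)}{\eps}\right)
\]
samples, by an $(\eps,\delta)$-DP algorithm whose running time is polynomial in $m$.
\end{theorem}

Theorem~\ref{thm:main} is the precise statement. It implies \cite[Theorem~1.1]{AL22}, in which the last term has an extra factor of $1/\alpha$. The sharper bound already appears in \cite{BHS23}, so our contribution is the proof. From the privacy literature it assumes only the Laplace mechanism and post-processing. From probability it assumes Pinsker's inequality and a textbook bound on the singular values of a random matrix. We do not revisit the general reduction of \cite{AL22} or its application to corrupted samples.

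\subsection{Techniques}

Replace each sample $X_i$ by $z_i=(1,X_i)$. The matrix $\sum_i z_iz_i^\top$ records both the empirical mean and the empirical covariance, so it is the only thing we need to release. Following \cite{BHS23}, we look for a weighted version $M$ of this matrix that changes little between neighbouring datasets. We check privately that it does so, as in Propose-Test-Release \cite{DL09}. We then publish samples from $\cN(0,M)$, which is the Gaussian sampling mechanism of Alabi, Kothari, Tankala, Venkat, and Zhang \cite{AKTVZ23}.

The difficulty lies in choosing the weights. A point should be dropped when it is large relative to $M$, but $M$ depends on which points are dropped. Removing one outlier can therefore expose another.

We avoid this circularity by never comparing a point with $M$. Split the data into $k$ blocks, and let $A_j$ be the \emph{unweighted} sum of $z_iz_i^\top$ over block $j$. Block $j$ \emph{objects} to a vector $z$ if $zz^\top\not\preceq A_j$, and the weight of $z$ decreases with the number of objections. Three observations drive the proof.
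\begin{enumerate}
\item Changing one data point changes one block, so the number of objections to any vector moves by at most one.
\item Suppose that few blocks object to $z$ and few points lose weight. Then at least half of the blocks both satisfy $zz^\top\preceq A_j$ and enter $M$ with full weight. Summing over them gives $zz^\top\preceq(2/k)M$.
\item On Gaussian data with blocks of size $\widetilde O(d)$, with high probability no block objects to any data point.
\end{enumerate}
None of these uses a matrix inverse, so singular covariances need no separate treatment.

\subsection{Discussion of the closest results}

Ashtiani and Liaw \cite{AL22} learn, in turn, the range of the covariance, a preconditioner, the covariance, the mean within that range, and the mean orthogonal to it. The preconditioner comes from an aggregation theorem for convex semimetric spaces. The third and fourth steps call the private learners of \cite{KLSU19,BDKU20} and \cite{KV18}. We borrow their use of disjoint blocks, which goes back to \cite{NRS07}, and of weights that are piecewise linear in a count. FriendlyCore \cite{TCKMS22} filters by similar counts. For covariance estimation, both works compare blocks with blocks and keep or drop entire blocks, whereas we let the blocks judge individual points. On typical data, dropping a block changes $M$ by about $\sqrt d/k$ in relative Frobenius norm, while dropping a point changes it by $O(1/k)$. This saving of $\sqrt d$ is why we need no second stage.

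The closest proof, and the simplest earlier one that we know, is that of Brown, Hopkins, and Smith \cite{BHS23}. The plan of finding $\ell_1$-stable weights supported on points of small leverage is theirs. Our score is also modelled on theirs, which balances the number of discarded points against the outlier threshold. To construct the weights, they define a largest outlier-free subset for each of a sequence of thresholds. They prove that it is unique, that a greedy algorithm finds it, and that the subsets of neighbouring datasets are intertwined. They then show that an average of these subsets still has small leverage. The count of objections replaces this whole construction, and its entire worst-case analysis is Lemma~\ref{lem:stability}. We also do without their second stable estimator, for the mean, and without the preprocessing to which they defer singular covariances.

Appending a constant coordinate is a classical device. Zare Moayedi, Yassaee, and Ebrahimi \cite{ZYE26} recently used it, together with an adaptation of the weights of \cite{BHS23}, to generate many private samples from a non-singular Gaussian. Their sampler also yields a private learner.

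\subsection{More on related work}

Polynomial time learners with larger sample complexity were found by \cite{KMSSU22,KMV22} at the same time as \cite{AL22}. The learners of \cite{AKTVZ23,HKMN23} tolerate corruptions and have nearly quadratic dependence on $d$, but rely on sum-of-squares programs. Afzali et al.\ \cite{ABKLMS26} show that every learnable class is privately learnable. For Gaussians, their sample bounds are polynomially larger than that of Theorem~\ref{thm:informal}.

Gaussian noise shaped by the data appears in \cite{BBDS12,BGSUZ21}. Duchi, Haque, and Kuditipudi \cite{DHK23} give another stable covariance estimator based on iterative removal. Letting disjoint parts of a dataset vote on a point is familiar from private classification \cite{PAEGT17}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semi-definite order. For any $\Sigma\succeq0$, the distribution $\cN(\mu,\Sigma)$ is the law of $\mu+\Sigma^{1/2}g$ with $g\sim\cN(0,I)$. The \emph{lift} of $x\in\bR^d$ is the column vector $\bar x=(1,x)\in\bR^{d+1}$, whose coordinates are numbered from $0$. As is implicit in \cite{AL22}, running time counts exact operations on real numbers, including Gaussian and Laplace draws.

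The next three statements are standard. Their derivations are in Appendix~\ref{app:prelim}.

\begin{fact}\label{fact:ellipsoid}
If $A\succeq0$, $c>0$, and $zz^\top\preceq cA$, then $z=A^{1/2}v$ for some $v$ with $\|v\|^2\le c$.
\end{fact}

\subsection{Probability Facts}

\begin{fact}\label{fact:tv}
If $\Gamma$ is symmetric and $\|\Gamma-I\|\le1/2$, then
$\dtv(\cN(\nu,\Gamma),\cN(0,I))\le\frac12(\|\nu\|+\|\Gamma-I\|_F)$.
\end{fact}

\begin{lemma}\label{lem:conc}
Let $v_1,\dots,v_n\in\bR^{d+1}$ be i.i.d., distributed either as $\cN(0,I_{d+1})$ or as the lift of $\cN(0,I_d)$. Let $\eta,\beta\in(0,1)$ and $n\ge C(d+\ln(1/\beta))/\eta^2$, where $C$ is a sufficiently large absolute constant. Then, with probability at least $1-\beta$,
\[
\Big\|\frac1n\sum_{i=1}^n v_iv_i^\top-I\Big\|\le\eta
\qquad\text{and}\qquad
\max_i\|v_i\|^2\le \frac n2 .
\]
\end{lemma}

\subsection{Differential Privacy}

Datasets are ordered tuples. Two datasets of the same length are \emph{neighbours} if they differ in at most one entry.

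\begin{definition}[\cite{DMNS06,DKMMN06}]
A randomized algorithm $\cM$ is $(\eps,\delta)$-DP if
$\bP[\cM(D)\in E]\le e^\eps\,\bP[\cM(D')\in E]+\delta$
whenever $D,D'$ are neighbours and $E$ is a measurable set of outputs.
\end{definition}

An inequality of this form is preserved when the same map is applied to both outputs (\emph{post-processing}). The Laplace distribution $\Lap(1/\eps)$ has density $\frac\eps2e^{-\eps|x|}$. Shifting it by at most $1$ changes the probability of any event by a factor of at most $e^\eps$, and each of its tails beyond $t\ge0$ has mass $\frac12e^{-\eps t}$.

\section{A mechanism for private second moment estimation}\label{sec:moment}

Throughout this section the data are arbitrary vectors in $\bR^{d+1}$. We first define the weighted matrix and prove that it is stable, and then release it privately.

\subsection{Objections and stability}

Fix a partition of $[n]$ into blocks $B_1,\dots,B_k$ and an integer $\tau\ge1$.

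\begin{definition}[Objections, weights, and score]\label{def:weights}
Given $D=(z_1,\dots,z_n)$, put $A_j=\sum_{i\in B_j}z_iz_i^\top$. The number of \emph{objections} to a vector $z$, and its \emph{weight}, are
\[
b(z)=\big|\{j\in[k]: zz^\top\not\preceq A_j\}\big|,
\qquad
w(z)=\begin{cases}
1 & \text{if } b(z)\le\tau,\\
2-b(z)/\tau & \text{if } \tau<b(z)<2\tau,\\
0 & \text{if } b(z)\ge2\tau.
\end{cases}
\]
The \emph{weighted matrix} of $D$ is $M=\sum_{i=1}^n w(z_i)z_iz_i^\top$. The \emph{score} $h$ of $D$ is the largest integer $t\ge0$ such that at least $t$ indices $i$ have $b(z_i)\ge t$.
\end{definition}

Thus the score is Hirsch's $h$-index, with objections in place of citations. The following lemma is the heart of the proof.

\begin{lemma}[Stability]\label{lem:stability}
Assume $k\ge6\tau$. Let $D,D'$ be neighbours, and mark the quantities computed from $D'$ with primes.
\begin{enumerate}
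\item $|h-h'|\le1$.
\item If $h<\tau$, then $M'=M^{1/2}(I+H)M^{1/2}$ for a symmetric matrix $H$ with $\|H\|_F\le6/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ and $D'$ agree outside the index $\ell$. At most one $A_j$ changes, so
\begin{equation}\label{eq:lipschitz}
|b(z)-b'(z)|\le1\quad\text{and}\quad|w(z)-w'(z)|\le1/\tau\qquad\text{for every vector } z.
\end{equation}
If $t$ indices have $b(z_i)\ge t$, then at least $t-1$ of them differ from $\ell$, and these have $b'(z_i')\ge t-1$. Hence $h'\ge h-1$, and the first assertion follows by symmetry.

Now suppose $h<\tau$. Then the set $S=\{i: b(z_i)\ge\tau\}$ has fewer than $\tau$ elements. For $i\notin S$, Eq.~\eqref{eq:lipschitz} gives $b'(z_i)\le\tau$, so $w(z_i)=w'(z_i)=1$. Therefore
\[
M'-M=w'(z_\ell')\,z_\ell'(z_\ell')^\top-w(z_\ell)\,z_\ell z_\ell^\top
+\sum_{i\in S\setminus\{\ell\}}\big(w'(z_i)-w(z_i)\big)z_iz_i^\top .
\]
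The absolute values of the coefficients on the right add up to at most $2+|S|/\tau\le3$.

Consider a term $c\,zz^\top$ on the right with $c\ne0$. Either $w(z)>0$ or $w'(z)>0$, and in both cases $b(z)\le2\tau$. Also, fewer than $\tau$ blocks meet $S$. So there is a set $J$ of at least $k-3\tau\ge k/2$ blocks of $D$ that avoid $S$ and do not object to $z$. Every point in these blocks has weight $1$, and thus
\[
M\succeq\sum_{j\in J}A_j\succeq\frac k2\,zz^\top .
\]
By Fact~\ref{fact:ellipsoid}, $z=M^{1/2}v$ for some $v$ with $\|vv^\top\|_F=\|v\|^2\le2/k$. Let $H$ be the sum of $c\,vv^\top$ over all such terms. Then $M'-M=M^{1/2}HM^{1/2}$ and $\|H\|_F\le3\cdot2/k$.
\end{proof}

\subsection{The private estimator}

Gaussian samples hide a perturbation of the kind produced by Lemma~\ref{lem:stability}. This is the principle behind the mechanism of \cite{AKTVZ23}. The version below comes down to a one-dimensional integral, which we evaluate in Appendix~\ref{app:mask}.

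\begin{lemma}\label{lem:mask}
Let $\eps\in(0,1)$, $\delta\in(0,1/3)$, $L=\ln(1/\delta)$, and $N\in\mathbb N$. Let $H$ be symmetric with
\[
\|H\|_F\le\frac{\eps}{6(L+\sqrt{NL})}.
\]
Then $P=\cN(0,I)^{\otimes N}$ and $Q=\cN(0,I+H)^{\otimes N}$ satisfy $P(E)\le e^\eps Q(E)+\delta$ for every event $E$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Private second moment estimation by counting objections}\label{alg:moment}
\textbf{Input:} Vectors $z_1,\dots,z_m$; parameters $\eps\in(0,1)$, $\delta\in(0,1/3)$, $N\in\mathbb N$.
\begin{algorithmic}[1]
\State $L\gets\ln(1/\delta)$, \ $\tau\gets\lceil2L/\eps\rceil$, \ $k\gets\lceil36(L+\sqrt{NL})/\eps\rceil$, \ $s\gets\lfloor m/k\rfloor$.
\State Split the first $n=ks$ vectors into $k$ consecutive blocks of size $s$.
\State Compute $M$ and $h$ as in Definition~\ref{def:weights}.
\State Draw $Z\sim\Lap(1/\eps)$. If $h+Z>\tau/2$, return $\perp$.
\State Draw $Y_1,\dots,Y_N$ independently from $\cN(0,M)$ and return $\wM=\frac1N\sum_{r=1}^NY_rY_r^\top$.
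\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:moment}
Algorithm~\ref{alg:moment} has the following guarantees.
\begin{enumerate}
\item \textbf{Privacy.} It is $(2\eps,\delta)$-DP.
\item \textbf{Utility.} If $b(z_i)=0$ for all $i\in[n]$, then $M=\sum_{i=1}^nz_iz_i^\top$, and $\perp$ is returned with probability at most $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each tail of $Z$ beyond $\tau/2$ has mass at most $e^{-L}=\delta$. If there are no objections, then all weights are $1$ and $h=0$, which proves utility.

For privacy, note that $6\tau\le18L/\eps\le k$, so Lemma~\ref{lem:stability} applies. Call the algorithm $\cM$, and let $\rho,\rho'$ be the probabilities that it passes the test on neighbours $D,D'$. Since $|h-h'|\le1$,
\begin{equation}\label{eq:test}
\rho\le e^\eps\rho'\qquad\text{and}\qquad1-\rho\le e^\eps(1-\rho').
\end{equation}
Let $E$ be a set of outputs that does not contain $\perp$. We claim that
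\begin{equation}\label{eq:dp}
\bP[\cM(D)\in E]\le e^{2\eps}\,\bP[\cM(D')\in E]+\delta .
\end{equation}

\emph{Case 1: $h\ge\tau$.} Passing on $D$ requires $Z\le-\tau/2$, so the left side is at most $\delta$.

\emph{Case 2: $h<\tau$.} Take $H$ from Lemma~\ref{lem:stability}. By the choice of $k$, it satisfies the hypothesis of Lemma~\ref{lem:mask}. The single map $y\mapsto M^{1/2}y$ sends $\cN(0,I)$ to $\cN(0,M)$ and $\cN(0,I+H)$ to $\cN(0,M')$. By post-processing, the laws $R,R'$ of $\wM$ on $D,D'$, given that the test passes, satisfy $R(E)\le e^\eps R'(E)+\delta$. Hence $\rho R(E)\le e^{2\eps}\rho'R'(E)+\delta$, which is Eq.~\eqref{eq:dp}.

Adding the second inequality of Eq.~\eqref{eq:test} extends Eq.~\eqref{eq:dp} to $E\cup\{\perp\}$.
\end{proof}

\begin{remark}\label{rem:time}
The counts $b(z_i)$ take $nk$ tests of positive semi-definiteness, and $h$ is found by sorting them. A sample from $\cN(0,M)$ is given by $\sum_i\sqrt{w(z_i)}\,\gamma_iz_i$ with independent $\gamma_i\sim\cN(0,1)$. The running time is therefore polynomial in $m$, $d$, $k$, and $N$.
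\end{remark}

\section{A one-step algorithm for learning a Gaussian}\label{sec:gaussian}

For $X\sim\cN(\mu,\Sigma)$, the second moment matrix of the lift is
\[
\Pi(\mu,\Sigma):=\bE\big[\bar X\bar X^\top\big]=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix}.
\]
Conversely, every $W\succeq0$ with $W_{00}>0$ equals $W_{00}\,\Pi(\nu,\Gamma)$ for a unique pair $(\nu,\Gamma)$. Here $\Gamma\succeq0$, because it is a Schur complement of $W/W_{00}$. Our learner reads this pair from the output of Algorithm~\ref{alg:moment}.

\begin{algorithm}[ht]
\caption{Learning an arbitrary Gaussian privately}\label{alg:gaussian}
\textbf{Input:} Points $X_1,\dots,X_m\in\bR^d$; parameters $\eps,\delta,\alpha,\beta\in(0,1)$.
\begin{algorithmic}[1]
\State $\eta\gets\alpha/(20\sqrt d)$, \ $N\gets\lceil C(d+\ln(4/\beta))/\eta^2\rceil$. \Comment{$C$ from Lemma~\ref{lem:conc}}
\State Run Algorithm~\ref{alg:moment} on $\bar X_1,\dots,\bar X_m$ with parameters $\eps/2$, $\beta\delta/4$, $N$, and call the output $\wM$.
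\State If $\wM={\perp}$ or $\wM_{00}=0$, return $\perp$.
\State Return the pair $(\wmu,\wSigma)$ with $\Pi(\wmu,\wSigma)=\wM/\wM_{00}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $m,d\in\mathbb N$ and $\eps,\delta,\alpha,\beta\in(0,1)$. Some algorithm, given these parameters and $m$ points of $\bR^d$, has both of the following properties.
\begin{enumerate}
\item It is $(\eps,\delta)$-DP and runs in time polynomial in $m$, $d$, $1/\alpha$, $1/\eps$, and $\ln(1/\beta\delta)$.
\item Suppose that the points are i.i.d.\ from $\cN(\mu,\Sigma)$, for any $\mu\in\bR^d$ and $\Sigma\succeq0$, and that $m\ge m_0$, where
\[
m_0=\widetilde O\left(\frac{d^2}{\alpha^2}+\frac{d^2\sqrt{\ln(1/\delta)}}{\alpha\eps}+\frac{d\ln(1/\delta)}{\eps}\right).
\]
Then with probability at least $1-\beta$ it returns $(\wmu,\wSigma)$ with $\dtv(\cN(\wmu,\wSigma),\cN(\mu,\Sigma))\le\alpha$.
\end{enumerate}
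The factors hidden by $\widetilde O$ are polylogarithmic in $d$, $1/\alpha$, $1/\beta$, $1/\eps$, and $\ln(1/\delta)$.
\end{theorem}

\begin{proof}
We may assume $\delta\le1/2$,\footnote{For $\delta>1/2$, run the algorithm with both privacy parameters set to $1/5$. Since $e^{1/5}-1+1/5<1/2$, it is then $(0,1/2)$-DP, and it uses $\widetilde O(d^2/\alpha^2)$ samples.} and we use Algorithm~\ref{alg:gaussian}. The first assertion follows from Lemma~\ref{lem:moment}, post-processing, and Remark~\ref{rem:time}. For the second, let $k,s,n$ be the values in the call to Algorithm~\ref{alg:moment}, and set
\[
m_0=\max\big\{2N,\ k\lceil4C(d+\ln(4k/\beta))\rceil\big\}.
\]
This has the stated order, because $N=\widetilde O(d^2/\alpha^2)$ and $k=O((L+\sqrt{NL})/\eps)$ with $L=\ln(4/\beta\delta)$. If $m\ge m_0$, then $s\ge4C(d+\ln(4k/\beta))$ and $n\ge m/2\ge N$. Also $d,k,N\le m$, so the running time is polynomial in $m$ alone.

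Write $X_i=f(g_i)$, where $f(x)=\mu+\Sigma^{1/2}x$ and the $g_i\sim\cN(0,I_d)$ are independent. On lifts, $f$ acts linearly:
\begin{equation}\label{eq:T}
\overline{f(x)}=T\bar x,\qquad\text{where } T=\begin{pmatrix}1&0\\ \mu&\Sigma^{1/2}\end{pmatrix}.
\end{equation}

\emph{There are no objections.} Apply Lemma~\ref{lem:conc} to each block, with accuracy $1/2$ and failure probability $\beta/4k$. With probability at least $1-\beta/4$,
\[
\bar g_i\bar g_i^\top\preceq\frac s2I\preceq\sum_{\ell\in B_j}\bar g_\ell\bar g_\ell^\top
\qquad\text{for all } i\in[n] \text{ and } j\in[k].
\]
Multiplying by $T$ on the left and $T^\top$ on the right gives $\bar X_i\bar X_i^\top\preceq A_j$. By Lemma~\ref{lem:moment}, the test then fails with probability at most $\beta/4$, and
\[
M=n\,TGT^\top,\qquad\text{where } G=\frac1n\sum_{i=1}^n\bar g_i\bar g_i^\top .
\]

\emph{The output is accurate.} For this $M$, we may realize the samples as $Y_r=\sqrt n\,TG^{1/2}\xi_r$, with $\xi_r\sim\cN(0,I_{d+1})$ independent of each other, the data, and the test. Then
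\[
\wM=n\,TWT^\top,\qquad\text{where } W=G^{1/2}\,\Xi\,G^{1/2}\ \text{ and }\ \Xi=\frac1N\sum_{r=1}^N\xi_r\xi_r^\top .
\]
By Lemma~\ref{lem:conc}, each of the bounds $\|G-I\|\le\eta$ and $\|\Xi-I\|\le\eta$ fails with probability at most $\beta/4$. The four failure probabilities add up to at most $\beta$. Assume from now on that no failure occurs.

The eigenvalues of $W$, and hence also $W_{00}$, lie in $[(1-\eta)^2,(1+\eta)^2]$. Write $W=W_{00}\,\Pi(\nu,\Gamma)$. Since $\eta\le1/20$,
\[
\|\Pi(\nu,\Gamma)-I\|\le\Big(\frac{1+\eta}{1-\eta}\Big)^2-1\le5\eta .
\]
Passing to submatrices gives $\|\nu\|\le5\eta$ and $\|\Gamma-I\|\le5\eta+\|\nu\|^2\le10\eta\le1/2$.

The top row of $T$ is $(1,0,\dots,0)$, so $\wM_{00}=nW_{00}>0$ and $\Pi(\wmu,\wSigma)=T\,\Pi(\nu,\Gamma)\,T^\top$. By Eq.~\eqref{eq:T}, this says that $\cN(\wmu,\wSigma)$ is the image of $\cN(\nu,\Gamma)$ under $f$. The target $\cN(\mu,\Sigma)$ is the image of $\cN(0,I)$ under $f$. Applying a map cannot increase TV distance, so Fact~\ref{fact:tv} gives
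\[
\dtv\big(\cN(\wmu,\wSigma),\cN(\mu,\Sigma)\big)
\le\dtv\big(\cN(\nu,\Gamma),\cN(0,I)\big)
\le\tfrac12\big(5\eta+10\eta\sqrt d\big)\le\alpha. \qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AAK21} I.~Aden-Ali, H.~Ashtiani, and G.~Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. In \emph{ALT}, 2021.

\bibitem{ABKLMS26} M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, and V.~Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

\bibitem{AKTVZ23} D.~Alabi, P.~K. Kothari, P.~Tankala, P.~Venkat, and F.~Zhang. Privately estimating a Gaussian: efficient, robust and optimal. In \emph{STOC}, 2023. arXiv:2212.08018.

\bibitem{AL22} H.~Ashtiani and C.~Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. In \emph{COLT}, 2022. arXiv:2111.11320.

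\bibitem{BDKU20} S.~Biswas, Y.~Dong, G.~Kamath, and J.~Ullman. CoinPress: practical private mean and covariance estimation. In \emph{NeurIPS}, 2020.

\bibitem{BBDS12} J.~Blocki, A.~Blum, A.~Datta, and O.~Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. In \emph{FOCS}, 2012.

\bibitem{BGSUZ21} G.~Brown, M.~Gaboardi, A.~Smith, J.~Ullman, and L.~Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. In \emph{NeurIPS}, 2021.

\bibitem{BHS23} G.~Brown, S.~B. Hopkins, and A.~Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. In \emph{COLT}, 2023. arXiv:2301.12250.

\bibitem{DHK23} J.~Duchi, S.~Haque, and R.~Kuditipudi. A fast algorithm for adaptive private mean estimation. arXiv:2301.07078, 2023.

\bibitem{DKMMN06} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor. Our data, ourselves: privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.

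\bibitem{DL09} C.~Dwork and J.~Lei. Differential privacy and robust statistics. In \emph{STOC}, 2009.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{HKMN23} S.~B. Hopkins, G.~Kamath, M.~Majid, and S.~Narayanan. Robustness implies privacy in statistical estimation. In \emph{STOC}, 2023.

\bibitem{KLSU19} G.~Kamath, J.~Li, V.~Singhal, and J.~Ullman. Privately learning high-dimensional distributions. In \emph{COLT}, 2019.

\bibitem{KMSSU22} G.~Kamath, A.~Mouzakis, V.~Singhal, T.~Steinke, and J.~Ullman. A private and computationally-efficient estimator for unbounded Gaussians. In \emph{COLT}, 2022.

\bibitem{KV18} V.~Karwa and S.~Vadhan. Finite sample differentially private confidence intervals. In \emph{ITCS}, 2018.

\bibitem{KMV22} P.~K. Kothari, P.~Manurangsi, and A.~Velingker. Private robust estimation by stabilizing convex relaxations. In \emph{COLT}, 2022.

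\bibitem{NRS07} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.

\bibitem{PAEGT17} N.~Papernot, M.~Abadi, \'U.~Erlingsson, I.~Goodfellow, and K.~Talwar. Semi-supervised knowledge transfer for deep learning from private training data. In \emph{ICLR}, 2017.

\bibitem{TCKMS22} E.~Tsfadia, E.~Cohen, H.~Kaplan, Y.~Mansour, and U.~Stemmer. FriendlyCore: practical differentially private aggregation. In \emph{ICML}, 2022. arXiv:2110.10132.

\bibitem{Ver12} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

\bibitem{ZYE26} R.~Zare Moayedi, M.~H. Yassaee, and J.~B. Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146, 2026.

\end{thebibliography}

\appendix

\section{Missing proofs from Section~\ref{sec:prelim}}\label{app:prelim}

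Both appendices use the elementary inequalities
\begin{equation}\label{eq:log}
x-x^2\le\ln(1+x)\le x\qquad\text{for } |x|\le1/2.
\end{equation}

\begin{proof}[Proof of Fact~\ref{fact:ellipsoid}]
The hypothesis makes $z$ orthogonal to the kernel of $A$, so $z=Ay$ for some $y$. Put $v=A^{1/2}y$. Then $\|v\|^4=(y^\top z)^2\le c\,y^\top Ay=c\|v\|^2$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:tv}]
Let $\lambda_j$ be the eigenvalues of $\Gamma-I$. The KL divergence of $\cN(\nu,\Gamma)$ from $\cN(0,I)$ is $\frac12\big(\|\nu\|^2+\sum_j(\lambda_j-\ln(1+\lambda_j))\big)$. By Eq.~\eqref{eq:log}, this is at most $\frac12(\|\nu\|^2+\|\Gamma-I\|_F^2)$. Now apply Pinsker's inequality, $\dtv^2\le\frac12D_{\mathrm{KL}}$.
\end{proof}

For Lemma~\ref{lem:conc} we use the following theorem, which does not require the vectors to be centred.

\begin{theorem}[{\cite[Theorem~5.39]{Ver12}}]\label{thm:singular}
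Let the rows $v_i$ of an $n\times p$ matrix be independent sub-Gaussian vectors with $\bE[v_iv_i^\top]=I$. For every $t\ge0$, with probability at least $1-2e^{-c_0t^2}$, all its singular values are within $C_0\sqrt p+t$ of $\sqrt n$. The constants $C_0,c_0>0$ depend only on the largest sub-Gaussian norm of a row.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
In both cases $\bE[v_iv_i^\top]=I$, and the sub-Gaussian norm of $v_i$ is bounded by an absolute constant. Take $p=d+1$ and $t=\eta\sqrt n/6$ in Theorem~\ref{thm:singular}. For large $C$, with probability at least $1-\beta/2$, the singular values lie in $[(1-\eta/3)\sqrt n,(1+\eta/3)\sqrt n]$. Squaring gives the first bound.

Next, $\bE\,e^{\|v_i\|^2/4}\le2^{(d+1)/2}$. By Markov's inequality and a union bound, the second bound fails with probability at most $n\,2^{(d+1)/2}e^{-n/8}$, which is at most $\beta/2$ for large $C$.
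\end{proof}

\section{Missing proof from Section~\ref{sec:moment}}\label{app:mask}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Let $a=1+2L/\eps$. Since $L\ge1$, we have $a\le3L/\eps$, and the hypothesis gives
\[
a\|H\|_F\le1/2\qquad\text{and}\qquad Na^2\|H\|_F^2\le L.
\]
After a rotation we may assume that $H$ is diagonal. Let $\phi_u$ denote the density of $\cN(0,u)$. For each eigenvalue $\lambda$ of $H$,
\[
\int_\bR\phi_1^{\,a}\,\phi_{1+\lambda}^{\,1-a}
=\frac{(1+\lambda)^{(a-1)/2}}{\sqrt{2\pi}}\int_\bR\exp\Big(-\frac{1+a\lambda}{1+\lambda}\cdot\frac{x^2}2\Big)\,dx
=\sqrt{\frac{(1+\lambda)^a}{1+a\lambda}}
\le e^{a^2\lambda^2/2},
\]
where the last step applies Eq.~\eqref{eq:log} to $\lambda$ and to $a\lambda$. Let $p,q$ be the densities of $P,Q$. Multiplying over all eigenvalues and all $N$ samples gives
\[
\bE_P\big[(p/q)^{a-1}\big]\le e^{Na^2\|H\|_F^2/2}\le e^L.
\]
By Markov's inequality, $P(p>e^\eps q)\le e^{L-(a-1)\eps}=\delta$. The part of $E$ on which $p\le e^\eps q$ has $P$-measure at most $e^\eps Q(E)$, and the lemma follows.
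\end{proof}

\end{document}
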